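# Lebesgue differentiation and the nearest neighbor strong law for conditional expectations in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have distribution $\mu$ on a separable metric space. We study almost sure convergence, at $\mu$-almost every $x$, of the $k_n$-nearest neighbor estimate of $E(Y|X=x)$, with ties broken at random or by indices. Call $(k_n)$ admissible if $k_n/n\to0$ and $k_n$ at least doubles whenever $n$ grows by a fixed factor. The strong law holds for all integrable $Y$ and all admissible sequences if and only if $\mu$ satisfies Lebesgue's differentiation theorem in $L_1$ and a weighted form of Stone's lemma. The second condition follows from the first if small spheres carry at most a bounded multiple of the mass inside them. With unrestricted ties, differentiation in $L_1$ gives the law under $E|Y|\log\log(e^e+|Y|)<\infty$. For $k_n\sim cn^\beta$, $0<\beta<1$, no factor of smaller order suffices, even in the Cantor space. For the same $k_n$ and differentiation in $L_p$, $1<p<\infty$, a finite $p$th moment suffices when $p\ge1/\beta$. When $p<1/\beta$, the exact condition over all such spaces is, for nonnegative $Y$, membership of the Lorentz space $L_{p,1}$.

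*AMS subject classification:* 62G08; 60F15; 28A15

*Keywords:* Conditional expectation; Nearest neighbor regression; Strong pointwise consistency; Differentiation of measures; Metric space

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed. Here $X$ has distribution $\mu$ on a separable metric space $(\Omega,\rho)$, and $Y$ is real and integrable. Estimates $m_n$ of $m(x)=E(Y|X=x)$ obey the strong law for conditional expectations if

$$\text{almost surely}\quad m_n(x)\to m(x)\quad\text{mod }\mu. \tag{1}$$

Kozek *et al.* [15] studied this law for kernel estimates. Walk [23] established it for the $k_n$-nearest neighbor estimate in Euclidean $\mathbb R^d$, for nondecreasing $k_n\sim cn^\beta$ and under the sole condition $E|Y|<\infty$. This answered a question of Györfi *et al.* [11]. His argument uses the geometry of $\mathbb R^d$ twice. The differentiation theorem controls the bias, and a cone covering in the manner of Stone [21] controls the variances and the large responses.

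For bounded responses, differentiation is known to be the decisive property. See Devroye [7] for $\mathbb R^d$, and Cérou and Guyader [4], Forzani *et al.* [9], Cesari and Colomboni [5], Collins *et al.* [6], Kumari and Pestov [16] and Pestov [18] for metric spaces. For unbounded responses, Györfi *et al.* [12] recently showed that mean square consistency can fail in a space where every measure has the differentiation property, and they gave sufficient conditions of Stone's type. We know of no version of (1) under a first moment in general metric spaces.

This paper characterizes the distributions $\mu$ for which (1) holds for all integrable responses and all admissible $(k_n)$ (Theorem 1). Under a mild restriction on ties, differentiation in $L_1$ is the only condition, because it already implies a weighted form of Stone's lemma. Theorems 2 and 3 give sharp moment conditions for $k_n\sim cn^\beta$ when ties are unrestricted or when differentiation is available only in $L_p$. They show that Walk's theorem is false in $\{0,1\}^{\mathbb N}$ with its usual metric. They also show that differentiation in $L_p$ gives (1) for all responses in $L_p$ if $p\ge1/\beta$, but need not do so if $1<p<1/\beta$.

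The proofs use Nikishin's [17] localization of maximal inequalities, the testing of weak type inequalities on point masses (compare de Guzmán [10]), the summation of weak type estimates as in Stein and Weiss [20], and Etemadi's [8] monotonicity argument, which [23] also uses. The Cantor space example is built from the harmonic sum by which Collins *et al.* [6] showed that ties can invalidate Stone's lemma.

## 2 Results

For $x\in\Omega$, arrange the first $n$ observations by increasing distance $\rho(x,X_i)$, and let $Y_{1,n}(x),\dots,Y_{n,n}(x)$ be the responses in that order. With $1\le k_n\le n$, put

$$m_n(x):=\frac1{k_n}\sum_{i=1}^{k_n}Y_{i,n}(x). \tag{2}$$

Ties are broken either by indices or at random, that is, by the order of independent uniform variables $U_1,U_2,\dots$ that are independent of the data. Every statement below holds for each of the two rules.

We call $(k_n)$ *admissible* if $k_n/n\to0$ and there is an integer $a\ge2$ such that

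$$k_{n'}\ge2k_n\qquad\text{whenever } n'\ge an .$$

Monotonicity is not required. Every sequence with $k_n/n^\beta\to c\in(0,\infty)$, $0<\beta<1$, is admissible.

Let $B(x,r)$ and $B^\circ(x,r)$ be the closed and the open ball. For $0<t<1$ put $r_t(x):=\min\{r\ge0:\mu(B(x,r))\ge t\}$. Let $w_t(x,\cdot)$ equal $1$ on $B^\circ(x,r_t(x))$ and $0$ outside $B(x,r_t(x))$. On the sphere let it be the constant in $[0,1]$ that makes its $\mu$-integral equal to $t$, or $0$ if the sphere is null. Then

$$A_tf(x):=\frac1t\int w_t(x,y)f(y)\,\mu(dy)$$

is the mean of $f$ over the neighborhood of $x$ of mass $t$. We consider three conditions on $\mu$.

**(D$_p$)** For every $f\in L_p(\mu)$,
$$\lim_{r\downarrow0}\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu=f(x)\quad\text{mod }\mu .$$

**(S)** There is a measurable $u:\Omega\to(0,\infty)$ with $\int (A_tg)\,u\,d\mu\le\int g\,d\mu$ for all $0<t<1$ and all measurable $g\ge0$.

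**(T)** $\ \limsup_{r\downarrow0}\ \mu(B(x,r))/\mu(B^\circ(x,r))<\infty$ mod $\mu$.

With constant $u$, (S) is the fixed-mass form of Stone's lemma; see [11, Lemma 6.2] and [12]. Condition (T) holds whenever ties have probability zero. A condition of this kind appears in [5].

The words "for all $Y$" refer to all joint distributions in which $X$ has distribution $\mu$.

**Theorem 1.**

a) The law (1) holds for all admissible $(k_n)$ and all $Y$ with $E|Y|<\infty$ if and only if $\mu$ satisfies (D$_1$) and (S).

b) (D$_1$) and (T) imply (S). Hence, under (T), the property in a) is equivalent to (D$_1$).

**Theorem 2.** Let $(k_n)$ be admissible.

a) If (D$_1$) holds and $E|Y|\log\log(e^e+|Y|)<\infty$, then (1) holds.

b) If (D$_p$) holds for some $1<p<\infty$ and

$$\int_0^\infty P[|Y|>s]^{1/p}\,ds<\infty, \tag{3}$$

then (1) holds.

c) Let $k_n/n^\beta\to c\in(0,\infty)$, $0<\beta<1$ and $1/\beta\le p<\infty$. Then (1) holds for all $Y$ with $E|Y|^p<\infty$ if and only if (D$_p$) holds.

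Condition (3) says that $Y$ lies in the Lorentz space $L_{p,1}$. It implies $E|Y|^p<\infty$.

**Theorem 3.** Let $k_n/n^\beta\to c\in(0,\infty)$, $0<\beta<1$.

a) Let $\Omega=\{0,1\}^{\mathbb N}$, with $\rho(x,y)=2^{-j}$ when the longest common prefix of $x$ and $y$ has length $j$. Let $\psi:[0,\infty)\to[1,\infty)$ be measurable, with $\psi(s)=o(\log\log s)$ as $s\to\infty$. There is a distribution of $(X,Y)$ with $Y\ge0$ and $EY\psi(Y)<\infty$ such that almost surely $\limsup m_n(x)=\infty$ mod $\mu$.

b) Let $1<p<1/\beta$, and let $\nu$ be a distribution on $[0,\infty)$ with finite mean that violates (3). There are a compact metric space and a pair $(X,Y)$ with the following properties: $Y$ has distribution $\nu$, the measure $\mu$ satisfies (D$_p$) and (T), and $\limsup m_n(x)=\infty$ almost surely for every $x$ in a set of $\mu$-measure at least $1/2$.

c) There is a distribution $\mu$ on a compact metric space that satisfies (T) but not (D$_1$), and for which (1) holds for all integrable $Y$.

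**Remark 1.** For admissible $(k_n)$ the theorems have the following consequences.

1. For every norm on $\mathbb R^d$, every $\mu$ satisfies (D$_1$) [13, Chapter 1]. Also $\mu(\partial B(x,r))/\mu(B(x,r))\to0$ mod $\mu$ as $r\downarrow 0$ [14, Theorem 3], which gives (T). So (1) holds under $E|Y|<\infty$. This contains the theorem of [23].
2. A doubling measure on a metric space satisfies (D$_1$) [13, Chapter 1] and clearly (T). So (1) again holds under $E|Y|<\infty$.
3. On a complete separable space of $\sigma$-finite Nagata dimension, every $\mu$ satisfies (D$_1$) [19, 1]. So (1) holds under the moment condition of Theorem 2a, and under $E|Y|<\infty$ if ties have probability zero. The Cantor space in Theorem 3a has Nagata dimension zero.
4. Let $\mu$ be Gaussian on a separable Hilbert space, with covariance eigenvalues satisfying $c_{i+1}\le c_i/i^\alpha$ for some $\alpha>5/2$. Then (D$_p$) holds for all $1<p<\infty$ [22]. So (1) holds whenever $E|Y|^{1+\delta}<\infty$ for some $\delta>0$, with no regularity assumption on $m$.

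**Remark 2.** For $k_n\sim cn^\beta$ and $1<p<1/\beta$, Theorems 2b and 3b decide the question for each individual distribution of a nonnegative integrable $Y$. For example, $P[Y>s]\sim(s\log s)^{-p}$ gives $EY^p<\infty$ but violates (3). Theorem 3a asserts less: it shows sharpness among moment conditions of the form $E|Y|\psi(|Y|)<\infty$. By Theorem 3c, the "only if" part of Theorem 1a would be false for a single sequence $k_n\sim cn^\beta$. We do not characterize that case.

**Remark 3.** Lemma 3 of the preprint [23] bounds by $\gamma_d/n$ the probability that a given point is exactly the $k$th neighbor of $X$. This bound does not hold for all $k$. If $\mu$ is uniform on a circle and the point is its center, the probability is $P[\mathrm{Bin}(n-1,1/3)=k-1]$, which has order $n^{-1/2}$ for $k=\lfloor n/3\rfloor$. The proofs below do not use that lemma.

## 3 Proofs

Lemmas 1 and 2 concern $\mu$ alone. Lemmas 3 and 4 give conditions for convergence and for divergence at a fixed point. Lemma 5 supplies the spaces for two of the examples. Since (2) is linear in the responses, we take $Y\ge0$ throughout. By Fubini's theorem, (1) is equivalent to almost sure convergence at $\mu$-almost every fixed $x$.

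Write $\|\cdot\|_p$ for the norm of $L_p(\mu)$, and put $Mf:=\sup_{0<t<1}A_t|f|$. For $f\ge0$,

$$tA_tf \text{ is nondecreasing in } t,\qquad tA_tf\le\|f\|_1. \tag{4}$$

Let $x$ lie in the support of $\mu$, which has full measure. Then $r_t(x)\to0$ as $t\downarrow0$. Moreover, $A_tf(x)$ is a weighted mean of the averages of $f$ over $B^\circ(x,r_t(x))$ and $B(x,r_t(x))$, and it equals $f(x)$ if $r_t(x)=0$. Hence $Mf(x)$ is the supremum of the averages of $|f|$ over the balls centered at $x$. Likewise, (D$_p$) says that $A_tf\to f$ mod $\mu$ as $t\downarrow0$, for all $f\in L_p$. Applied to $|f-q|$ for rational $q$, it gives

$$A_t|f-f(x)|(x)\to0\quad\text{mod }\mu. \tag{5}$$

The first lemma is a case of Nikishin's theorem [17]. We include its short proof.

**Lemma 1.** For $1\le p<\infty$ the following are equivalent.

(i) (D$_p$) holds.

(ii) $Mf<\infty$ mod $\mu$ for every $f\in L_p$.

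(iii) For every $\delta>0$ there are a set $F$ with $\mu(F)\ge1-\delta$ and a constant $C$ such that

$$\mu\{x\in F:Mf(x)>\lambda\}\le C\lambda^{-p}\|f\|_p^p\qquad(f\in L_p,\ \lambda>0). \tag{6}$$

**Proof.** By (4), (i) implies (ii).

Assume (ii). There is an $R$ such that $\mu\{Mf>R\}\le\delta$ whenever $\|f\|_p\le1$. Otherwise we could choose $f_h$ with $\|f_h\|_p\le1$ and $\mu\{Mf_h>4^h\}>\delta$. Then $f=\sum2^{-h}|f_h|$ would have $Mf=\infty$ on a set of measure at least $\delta$.

Call a set $G$ of positive measure heavy if some $g$ satisfies $Mg>R$ on $G$ and $\|g\|_p^p\le\mu(G)$. Take a maximal family of disjoint heavy sets $G_i$, necessarily countable, with associated functions $g_i$. Then $g=\sup_i|g_i|$ satisfies $\|g\|_p\le1$ and $Mg>R$ on $\bigcup G_i$. So the complement $F$ of this union has measure at least $1-\delta$. No subset of $F$ is heavy, and therefore $\mu\{x\in F:Mf>R\}\le\|f\|_p^p$ for all $f$. Scaling gives (6).

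Finally, assume (iii). For bounded continuous $\varphi$ we have $\limsup_{t\downarrow0}|A_tf-f|\le M(f-\varphi)+|f-\varphi|$ mod $\mu$. Such $\varphi$ are dense in $L_p$, so (i) follows. □

**Lemma 2.** (D$_1$) and (T) imply (S).

**Proof.** It suffices to cover $\Omega$, up to a null set, by sets $F_1,F_2,\dots$ such that

$$\int_{F_i}A_tg\,d\mu\le C_i\|g\|_1\qquad(0<t<1,\ g\ge0) \tag{7}$$

with $1\le C_i<\infty$. One then takes $u=\sum2^{-i}C_i^{-1}I_{F_i}$.

If $x$ is an atom, then $Mg(x)\le\|g\|_1/\mu\{x\}$, so $\{x\}$ satisfies (7). If $x$ lies in the support and is not an atom, then $r_t(x)>0$ and $\mu(B^\circ(x,r_t(x)))\le t$. By (T), at almost every such $x$,

$$\Lambda(x):=\sup_{0<t<1}\mu(B(x,r_t(x)))/t<\infty .$$

It therefore remains to prove (7) for $F':=F\cap\{\Lambda\le h\}$, where $h\in\mathbb N$ and $F$ satisfies (6) with $p=1$.

Fix $t$ and write $B_x:=B(x,r_t(x))$. Take an increasing sequence of finite partitions that generates the Borel $\sigma$-field. Let $Q_j(y)$ be the cell of $y$ in the $j$th partition, and put $f_{j,y}:=I_{Q_j(y)}/\mu(Q_j(y))$. For each $x$, martingale convergence gives

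$$\int_{B_x}f_{j,y}\,d\mu\to I_{B_x}(y)\qquad\text{for almost every } y .$$

By Fubini's theorem, for almost every $y$ this holds for almost every $x$. Fix such a $y$. For $x\in F'$ we have $\mu(B_x)\le ht$. So for almost every $x\in F'$ with $y\in B_x$, we get $Mf_{j,y}(x)>1/(2ht)$ for all large $j$. Since $\|f_{j,y}\|_1=1$, Fatou's lemma and (6) yield

$$\mu\{x\in F':y\in B_x\}\le2Cht .$$

Consequently

$$\int_{F'}A_tg\,d\mu\le\frac1t\int g(y)\,\mu\{x\in F':y\in B_x\}\,\mu(dy)\le2Ch\|g\|_1.\qquad\square$$

We next describe both tie-breaking rules by one system of ranks. Fix $x$ and a horizon $N\in\mathbb N$. For $i\le N$, put $V_i:=U_i$ under the random rule and $V_i:=(i-U_i)/N$ under the index rule. With $D_i:=\rho(x,X_i)$, let

$$\xi_i:=\mu(B^\circ(x,D_i))+V_i\,\mu\{y:\rho(x,y)=D_i\}.$$

If $V_i$ were uniform on $(0,1)$, then $\xi_i$ would be uniform, with $P[\xi_i\le t\,|\,X_i=y]=w_t(x,y)$. Under either rule, the average of the distributions of $V_1,\dots,V_N$ is uniform. Hence the $\xi_i$ are independent and have continuous distributions, and almost surely their order is the neighbor order. For measurable $\varphi\ge0$,

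$$\sum_{i=1}^NE\varphi(X_i,Y_i)I_{[\xi_i\le t]}=Nt\,A_t\bar\varphi(x),\qquad \bar\varphi(y):=E(\varphi(X,Y)|X=y). \tag{8}$$

Also,

$$P[\xi_i\le t]\text{ is nonincreasing in } i. \tag{9}$$

For $n\le N$ put

$$W(n,t):=\sum_{i=1}^nY_iI_{[\xi_i\le t]},\qquad Z(n,t):=\sum_{i=1}^nI_{[\xi_i\le t]} .$$

Both are nondecreasing in each variable.

Now let $(k_n)$ be admissible. For each $l\ge0$ for which the block $\{n:2^l\le k_n<2^{l+1}\}$ is nonempty, let $n_l$ be its least element, and put

$$N_l:=an_l,\qquad \tau_l:=2^{l+2}/n_l .$$

The block lies in $[n_l,N_l]$, and $\tau_l\to0$. We consider only those $l$ for which $\tau_l<1$. Put

$$m^{[b]}(y):=E(\min\{Y,b\}|X=y),\qquad h_l(y):=E(\min\{2^{-l}Y^2,2^l\}|X=y).$$

We shall use the elementary inequality

$$\sum_{l\ge0}\min\{2^{-l}s^2,2^l\}\le4s\qquad(s\ge0). \tag{10}$$

**Lemma 3.** Fix $x$ with $m(x)<\infty$, and put $v_l:=A_{\tau_l}h_l(x)$. Assume that for every $\varepsilon>0$

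$$A_{\tau_l}\big|m^{[\varepsilon2^l]}-m(x)\big|(x)\to0 . \tag{11}$$

Assume further that one of the following holds:

(i) $\sum v_l<\infty$;

(ii) $\sum v_l^q<\infty$ for some $q\ge1$, and $\sum N_lP[Y>\varepsilon2^l]<\infty$ for every $\varepsilon>0$.

Then $m_n(x)\to m(x)$ almost surely.

**Proof.** In case (i) put $q=1$. Fix $0<\eta<1$ and put $\varepsilon:=\eta/q$. In block $l$ we use the ranks with horizon $N_l$. Note that $N_l\tau_l=4a2^l$.

In the first step we remove the large responses. By (8),

$$P[\,Y_i>\varepsilon2^l\text{ and }\xi_i\le\tau_l\text{ for some }i\le N_l\,]\le\min\{4a\varepsilon^{-2}v_l,\ N_lP[Y>\varepsilon2^l]\}.$$

This is summable in both cases. Let $W'$ be defined like $W$, with $\min\{Y_i,\varepsilon2^l\}$ in place of $Y_i$. Then almost surely, for large $l$, we have $W=W'$ on the rectangle $\mathcal R_l:=[n_l,N_l]\times[0,\tau_l]$.

In the second step we treat single points $(n,t)\in\mathcal R_l$. Consider independent summands with values in $[0,b]$ whose second moments add up to at most $\sigma^2$. By Bennett's inequality [2], their sum deviates from its mean by more than $s$ with probability at most $2(e\sigma^2/(sb))^{s/b}$. We apply this to $W'(n,t)$ with $b=\varepsilon2^l$, $s=\eta2^l$ and, by (8), $\sigma^2=4a4^lv_l$. This gives

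$$P[\,|W'(n,t)-EW'(n,t)|>\eta2^l\,]\le2\big(4ae\,v_l/(\eta\varepsilon)\big)^q .$$

Chebyshev's inequality gives

$$P[\,|Z(n,t)-EZ(n,t)|>\eta2^l\,]\le4a\eta^{-2}2^{-l}.$$

Both bounds are summable in $l$. By (8) and (11), uniformly on $\mathcal R_l$,

$$|EW'(n,t)-m(x)EZ(n,t)|\le4a2^lA_{\tau_l}\big|m^{[\varepsilon2^l]}-m(x)\big|(x)=o(2^l).$$

In the third step we use monotonicity. For a fixed integer $J$, consider the grid in $\mathcal R_l$ with coordinates $\lceil n_l+i(N_l-n_l)/J\rceil$ and $j\tau_l/J$, where $0\le i,j\le J$. By the Borel–Cantelli lemma, almost surely for large $l$, every grid point satisfies

$$|W-m(x)EZ|\le2\eta2^l,\qquad |Z-EZ|\le\eta2^l. \tag{12}$$

Let $(n^-,t^-)$ and $(n^+,t^+)$ be the lower and upper corners of a grid cell. By (8) and (9), $P[\xi_i\le\tau_l]\le N_l\tau_l/n_l$ for $i\ge n_l$. Therefore

$$EZ(n^+,t^+)-EZ(n^-,t^-)\le\frac{N_l\tau_l}J+\Big(\frac{N_l}J+1\Big)\frac{N_l\tau_l}{n_l}\le\eta2^l$$

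if $J$ was chosen large enough and $l$ is large. Comparing an arbitrary point with the corners of its cell, we obtain from (12)

$$|W(n,t)-m(x)Z(n,t)|\le2\eta(1+m(x))2^l\qquad\text{on }\mathcal R_l. \tag{13}$$

By (8) and (9), $EZ(n_l,\tau_l)\ge n_l\tau_l=2^{l+2}$. So (12) gives $Z(n_l,\tau_l)>2^{l+1}$. For $n$ in block $l$, the $k_n$th smallest value $t$ among $\xi_1,\dots,\xi_n$ is therefore at most $\tau_l$. At this point $Z(n,t)=k_n\ge2^l$ and $W(n,t)=k_nm_n(x)$. Now (13) yields $|m_n(x)-m(x)|\le2\eta(1+m(x))$. Let $\eta\downarrow0$ along a sequence. □

If (D$_p$) holds and $EY^p<\infty$, then (11) holds mod $\mu$. Indeed, for $b\in\mathbb N$ and $\varepsilon2^l\ge b$,

$$\big|m^{[\varepsilon2^l]}-m(x)\big|\le|m-m(x)|+(m-m^{[b]}). \tag{14}$$

By (5) and (D$_p$), the upper limit in (11) is at most $m(x)-m^{[b]}(x)$. This tends to $0$ as $b\to\infty$.

In the next lemma, $(n_l)$ is an arbitrary increasing sequence of sample sizes.

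**Lemma 4.** Put $\kappa_l:=k_{n_l}$. Assume $\sum1/\kappa_l<\infty$, and let $\kappa_l/4\le n_lt_l\le\kappa_l/2$. Then $\limsup m_n(x)=\infty$ almost surely in each of the following cases.

a) There are disjoint Borel sets $J_l$ with $(\inf J_l)/\kappa_l\to\infty$ such that $\sum\kappa_lA_{t_l}p_l(x)=\infty$, where $p_l(y):=P[Y\in J_l|X=y]$.

b) $Y=f(X)$ and $\limsup_lA_{t_l}(fI_{[f\le\kappa_l]})(x)=\infty$.

**Proof.** Let $\xi_i^{(l)}$ be the ranks with horizon $n_l$. The mean and the variance of $Z(n_l,t_l)$ are at most $\kappa_l/2$. So almost surely $Z(n_l,t_l)\le\kappa_l$ for large $l$, and then

$$m_{n_l}(x)\ge W(n_l,t_l)/\kappa_l .$$

a) The events

$$H_i:=\bigcup_{l:\,n_l\ge i}[\,Y_i\in J_l,\ \xi_i^{(l)}\le t_l\,],\qquad i\in\mathbb N,$$

are independent, and each is a disjoint union. By (8), $\sum P(H_i)=\sum n_lt_lA_{t_l}p_l(x)=\infty$. Hence infinitely many $H_i$ occur. Each $l$ accounts for only finitely many $i$, so $W(n_l,t_l)\ge\inf J_l$ for infinitely many $l$.

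b) Omit from $W(n_l,t_l)$ the responses above $\kappa_l$. The remaining sum has mean $e_l=n_lt_lA_{t_l}(fI_{[f\le\kappa_l]})(x)$ and variance at most $\kappa_le_l$. Along a subsequence $e_l/\kappa_l\to\infty$. Along it, $W(n_l,t_l)/\kappa_l\to\infty$ in probability by Chebyshev's inequality. □

For the last lemma, let $\Gamma:=\{0,1\}^{\mathbb N}$ carry the fair coin measure $\pi$. Let $[x]_j$ be the cylinder of depth $j$ containing $x$. Let $L\subset\mathbb N$ be infinite. For $l\in L$, let integers $1\le i_l\le j_l$ and numbers $\varphi_l>0$ be given such that

$$j_l\to\infty,\qquad \sup_l j_l/i_l<\infty,\qquad \sum\varphi_l\le1/2 .$$

Let $\Omega$ consist of $\Gamma$ and the additional points $(l,G)$, where $l\in L$ and $G$ is a cylinder of depth $i_l$. Give $(l,G)$ the mass $\varphi_l2^{-j_l}$. Complete this to a probability measure $\mu$ by adding $\theta\pi$ on $\Gamma$. Then $1/2\le\theta\le1$.

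**Lemma 5.** There is a metric that makes $\Omega$ compact, and there are radii $s_j\downarrow0$, such that the balls of positive radius centered at $x\in\Gamma$ are the sets

$$B(x,s_j)=[x]_j\cup\{(l,G):j_l\ge j,\ G\cap[x]_j\ne\emptyset\},\qquad j\ge0. \tag{15}$$

They satisfy

$$2^{-j-1}\le\mu(B(x,s_j))\le2^{-j+1}, \tag{16}$$

and (T) holds.

**Proof.** Put $s_j:=(j+1)^{-\gamma}$, with $\gamma>0$ so small that $s_{i_l}\le2s_{j_l}$ for all $l$. Let $d$ be the ultrametric on $\Gamma$ that equals $s_j$ when the longest common prefix has length $j$.

For $z\in\Gamma$ put $G_z:=\{z\}$ and $b_z:=0$. For $z=(l,G)$ put $G_z:=G$ and $b_z:=s_{j_l}$. In both cases $\operatorname{diam}G_z\le2b_z$. For $z\ne z'$ define

$$\rho(z,z'):=\max\{b_z,\ b_{z'},\ d(G_z,G_{z'})\},$$

where $d(G,G')$ is the least distance between the two sets. For a third point $z''$, the ultrametric inequality gives

$$d(G_z,G_{z'})\le\max\{d(G_z,G_{z''}),\ 2b_{z''},\ d(G_{z''},G_{z'})\}\le\rho(z,z'')+\rho(z'',z').$$

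So $\rho$ is a metric. The set $\Gamma$ is compact, and only finitely many points lie outside any given $\varepsilon$-neighborhood of it. Hence $\Omega$ is compact. All nonzero distances belong to $\{s_j\}$, and (15) follows from the definition of $\rho$.

An additional point $(l,G)$ in (15) has either $G\subset[x]_j$ or $G=[x]_{i_l}$. The points of the first kind, together with $[x]_j$, have mass between $\theta2^{-j}$ and $2^{-j}$. Those of the second kind have mass at most $2^{-j}\sum\varphi_l$. This proves (16). Condition (T) follows from (16) on $\Gamma$, and it is automatic at atoms. □

**Proof of Theorem 1.** Part b) follows from Lemma 2 and part a), so we prove a).

In the first step assume (D$_1$) and (S). By (10),

$$\int\sum_lA_{\tau_l}h_l\;u\,d\mu\le\sum_l\|h_l\|_1\le4EY .$$

So (11) and condition (i) of Lemma 3 hold mod $\mu$, and (1) follows.

In the second step we construct admissible sequences for the converse. Let $1/4\ge t_1\ge t_2\ge\dots$ be positive with $t_l\to0$. Choose increasing integers $n_l$ with $n_lt_l\ge1$ and $n_{l+1}\ge n_l(t_l/t_{l+1})^2$. Put $\sigma_n:=t_1$ for $n\le n_1$, and

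$$\sigma_n:=\max\{t_{l+1},\ t_l(n_l/n)^{1/2}\}\quad(n_l\le n\le n_{l+1}),\qquad k_n:=\lceil2n\sigma_n\rceil .$$

Then $\sigma_n\downarrow0$, $\sigma_{n_l}=t_l$, and $n\sigma_n^2$ is nondecreasing. We have $k_n\le(2+1/t_1)n\sigma_n$ and $k_{n'}\ge2(n'/n)^{1/2}n\sigma_n$ for $n'\ge n$. Hence $(k_n)$ is admissible. The numbers $\kappa_l=k_{n_l}$ satisfy $\kappa_l/4\le n_lt_l\le\kappa_l/2$. By enlarging the $n_l$ we can make them grow as fast as we please, and we always take $\kappa_l\ge2^l$.

In the third step suppose that (D$_1$) fails. By Lemma 1, there is an integrable $f\ge0$ with $Mf=\infty$ on a set of positive measure. Put $t_l:=2^{-l-1}$. By (4), $\limsup A_{t_l}f=\infty$ on that set. Choose the $\kappa_l$ so large that $\|fI_{[f>\kappa_l]}\|_1\le t_l$. Then $A_{t_l}(fI_{[f\le\kappa_l]})\ge A_{t_l}f-1$. By Lemma 4b, (1) fails for $Y=f(X)$.

In the fourth step suppose that (S) fails. Let $\mathcal C$ be the convex set of all finite sums $\sum A_{t_i}g_i$ with bounded $g_i\ge0$ and $\sum\|g_i\|_1\le1$. A convex set of nonnegative random variables that is bounded in probability is bounded in $L_1$ of some equivalent probability measure [3, Lemma 2.3]. For $\mathcal C$ this would give (S), by monotone convergence. So $\mathcal C$ is not bounded in $\mu$-probability.

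By (4), the terms with $t_i>1/(h+3)$ contribute at most $h+3$ to an element of $\mathcal C$. Hence there is a $\delta>0$ such that, for every $h\ge1$, some element of $\mathcal C$ using only $t_i\le1/(h+3)$ exceeds $8^h$ on a set of measure greater than $\delta$. Multiply the functions $g_i$ of this element by $4^{-h}$, and attach to each the label $K=2^h$. List the terms of all these elements in nonincreasing order of $t$. We obtain triples $(t_l,g_l,K_l)$ with $t_l\downarrow0$, $K_l\to\infty$ and

$$\sum K_l\|g_l\|_1\le1,\qquad \mu\Big\{\sum A_{t_l}g_l=\infty\Big\}\ge\delta .$$

Choose $\kappa_l\ge2^l\sup g_l$ such that the numbers $K_l\kappa_l$ are distinct. Given $X=y$, let $Y$ equal $K_l\kappa_l$ with probability $g_l(y)/\kappa_l$, and $0$ with the remaining probability. Then $EY\le1$. Lemma 4a, with $J_l=\{K_l\kappa_l\}$, shows that (1) fails. □

**Proof of Theorem 2.** In each direct statement, (11) holds mod $\mu$. Let $F$ satisfy (6), with $p=1$ in part a). Since $\mu(F)$ can be taken arbitrarily close to $1$, it suffices to verify (i) or (ii) of Lemma 3 almost everywhere on $F$. Note that $v_l\le Mh_l(x)\le2^l$.

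a) Integrating (6) over $(l+2)^{-2}<\lambda<1$ gives

$$\int_F\min\{1,Mh_l\}\,d\mu\le(l+2)^{-2}+2C\|h_l\|_1\log(l+2).$$

The terms in (10) decrease geometrically on both sides of $l=\log_2s$. Hence $\sum\|h_l\|_1\log(l+2)$ is at most a constant multiple of $EY\log\log(e^e+Y)$. This proves (i).

b) Since $p>1$, (6) implies $\int_FMh_l\,d\mu\le C'\|h_l\|_p$. We have

$$\min\{2^{-l}Y^2,2^l\}=\int_0^{2^l}2^{1-l}s\,I_{[Y>s]}\,ds .$$

By the inequalities of Jensen and Minkowski,

$$\sum_l\|h_l\|_p\le\sum_l\int_0^{2^l}2^{1-l}s\,P[Y>s]^{1/p}ds\le4\int_0^\infty P[Y>s]^{1/p}ds .$$

This proves (i).

c) Assume (D$_p$) and $EY^p<\infty$. By (6), Jensen's inequality and (10),

$$\sum_l\int_F\min\{1,Mh_l\}^{p+1}d\mu\le(p+1)C\sum_l\|h_l\|_p^p\le(p+1)C\,4^pEY^p .$$

Moreover $N_l=O(2^{l/\beta})=O(2^{lp})$, so $\sum N_lP[Y>\varepsilon2^l]<\infty$. Thus (ii) holds with $q=p+1$.

Conversely, suppose that (D$_p$) fails. By Lemma 1, some $f\ge0$ in $L_p$ has $Mf=\infty$ on a set of positive measure. In Lemma 4 take $n_l=2^l$ and $t_l=\kappa_l/(2n_l)$. Then $t_l\to0$ and $t_l/t_{l+1}$ is bounded, so $\limsup A_{t_l}f=\infty$ on that set by (4). Since $\beta p\ge1$,

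$$A_{t_l}(fI_{[f>\kappa_l]})\le\frac{\|f\|_p^p}{t_l\kappa_l^{p-1}}=\frac{2n_l}{\kappa_l^p}\|f\|_p^p=O(1).$$

By Lemma 4b, (1) fails for $Y=f(X)$. □

**Proof of Theorem 3.** a) For $i\ge2$, encode $v\in\{2,\dots,i\}$ by the binary word $0^{i-v}1$, and encode $v=1$ by $0^{i-1}$. Every $x\in\{0,1\}^{\mathbb N}$ is, in exactly one way, a concatenation of the words for a sequence $c_2(x),c_3(x),\dots$ with $c_i(x)\in\{1,\dots,i\}$. Let $\mu$ make the $c_i$ independent and uniform.

Suppose $c_i(x)=v\ge3$. The points that agree with $x$ in $c_2,\dots,c_i$ form an open ball about $x$ of mass $1/i!$. The sphere of the same radius consists of the points that agree with $x$ in $c_2,\dots,c_{i-1}$ and have $c_i<v$. Its mass is $(v-1)/i!$. For $2/i!\le t\le3/i!$, the weight $w_t(x,\cdot)$ on this sphere is at least $1/v$. Therefore

$$A_tI_{[c_i=1]}(x)\ge\frac1{3c_i(x)}\qquad\text{if } c_i(x)\ge3. \tag{17}$$

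The sequence $k_n/n$ tends to $0$, and the ratios of its consecutive terms tend to $1$. So for large $i$ we can choose $n_i$ with $t_i:=k_{n_i}/(2n_i)\in[2/i!,3/i!]$. Then $\kappa_i=k_{n_i}$ has the order $(i!)^{\beta/(1-\beta)}$. In particular, $\log\log(h\kappa_i)\sim\log i$ for each fixed $h$.

Choose successive disjoint finite intervals $P_1,P_2,\dots$ of large integers such that

$$1\le\sum_{i\in P_h}\frac1i\le2,\qquad \psi(h\kappa_i)\le2^{-h}\log i\quad(i\in P_h).$$

For $i\in P_h$ put $y_i:=h\kappa_i$ and

$$P[Y=y_i|X=x]:=\frac{I_{[c_i(x)=1]}}{\kappa_i\log i}.$$

If $P_1$ starts late enough, the $y_i$ are distinct and these probabilities add up to at most $1$. Let $Y=0$ otherwise. Then

$$EY\psi(Y)=\sum_h\sum_{i\in P_h}\frac{h\,\psi(y_i)}{i\log i}\le\sum_h2h\,2^{-h}<\infty .$$

By (17), the series in Lemma 4a, with $J_i=\{y_i\}$, is at least

$$\sum_h\sum_{i\in P_h}\frac{I_{[c_i(x)\ge3]}}{3c_i(x)\log i}.$$

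Under $\mu$ these terms are independent and bounded by $1$. The $i$th term has expectation $(3i\log i)^{-1}\sum_{v=3}^iv^{-1}\sim1/(3i)$. Hence the series diverges mod $\mu$, and Lemma 4a applies.

b) In the first step we choose the parameters of Lemma 5. Put $q_l:=\nu([2^l,2^{l+1}))$. Since $\nu([2^l,\infty))^{1/p}\le\sum_{i\ge l}q_i^{1/p}$, the failure of (3) gives $\sum2^lq_l^{1/p}=\infty$. Let

$$\varphi_l:=\min\{q_l^{1/p},2^{-l}\},\qquad L:=\{l\ge2:2^l\varphi_l\ge l^{-2}\},\qquad K_l:=1+\sum_{i\in L,\ i\le l}2^i\varphi_i .$$

Then $K_l\to\infty$, $K_l\le l$ for $l\ge2$, and $K_{l+1}/K_l\to1$. By the Abel–Dini theorem,

$$\sum_{l\in L}2^l\varphi_l/K_l=\infty. \tag{18}$$

Choose $n_l$ with $\kappa_l=k_{n_l}\sim2^l/K_l$, and put $t_l:=\kappa_l/(2n_l)$. Then $t_{l+1}/t_l\to2^{1-1/\beta}<1$. For $l\in L$ define integers $j_l$ and $i_l$ by

$$4\le2^{j_l}t_l<8,\qquad \tfrac12\varphi_l^{p-1}<2^{i_l-j_l}\le\varphi_l^{p-1}. \tag{19}$$

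Since $\log_2\varphi_l\sim-l$ on $L$, we have $j_l\sim(1/\beta-1)l$ and $i_l\sim(1/\beta-p)l$. As $p<1/\beta$, the hypotheses of Lemma 5 hold after finitely many elements of $L$ are discarded. Take the resulting $(\Omega,\rho,\mu)$.

By (19), the points $(l,G)$ with a given $l$ have total mass $\varphi_l2^{i_l-j_l}\le\varphi_l^p\le q_l$. Given $X=(l,G)$, let $Y$ have the distribution $\nu$ conditioned on $J_l:=[2^l,2^{l+1})$. Given $X\in\Gamma$, let $Y$ have the normalized remainder of $\nu$. Then $Y$ has distribution $\nu$.

In the second step we verify (D$_p$). Let $0\le f\in L_p$. For $x\in\Gamma$ put $z_l(x):=(l,[x]_{i_l})$. Let $F_j(x)$ be $2^j$ times the $\mu$-integral of $f$ over $[x]_j\cup\{(l,G):G\subset[x]_j\}$. By (15) and (16), the average of $f$ over $B(x,s_j)$ is at most

$$2F_j(x)+2\sum_{l:\,j_l\ge j}2^{j-j_l}\varphi_lf(z_l(x)). \tag{20}$$

Under $\pi$, $(F_j)$ is a nonnegative supermartingale, so it is bounded almost everywhere. The numbers $2^{-j_l}$ are comparable to the geometrically decreasing $t_l$. So the sum in (20) is at most a constant multiple of $\sup_l\varphi_lf(z_l(x))$. This supremum is finite almost everywhere, because (19) gives

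$$\int\sum_l\big(\varphi_lf(z_l(x))\big)^p\pi(dx)=\sum_l\varphi_l^p2^{-i_l}\sum_Gf(l,G)^p\le2\|f\|_p^p .$$

At the atoms $Mf$ is finite as well. Lemma 1 now gives (D$_p$).

In the third step let $x\in\Gamma$. By (16) and (19), the ball $B(x,s_{j_l})$ has mass less than $t_l$. It contains $z_l(x)$, so $w_{t_l}(x,z_l(x))=1$. In the notation of Lemma 4a,

$$A_{t_l}p_l(x)\ge\varphi_l2^{-j_l}/t_l\ge\varphi_l/8 .$$

By (18), $\sum_{l\in L}\kappa_lA_{t_l}p_l(x)=\infty$. Also $(\inf J_l)/\kappa_l\sim K_l\to\infty$. Lemma 4a therefore applies at every $x\in\Gamma$, and $\mu(\Gamma)\ge1/2$.

c) Use Lemma 5 with $L=\{2,3,\dots\}$, $i_l=l$, $j_l=2l$ and $\varphi_l=2^{-2^l}$. Let $f(l,G):=l/\varphi_l$, and let $f:=0$ on $\Gamma$. Then $\|f\|_1=\sum l2^{-l}<\infty$. By (16), the average of $f$ over $B(x,s_{2l})$ is at least $l/2$ for every $x\in\Gamma$. So (D$_1$) fails.

Now let $Y\ge0$ be integrable. We verify (11) and (i) of Lemma 3. At an atom $x$ we have $A_tg(x)=g(x)$ for small $t$, so both conditions hold there, the second by (10).

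For $x\in\Gamma$ and large $l$, let $j=j(l)$ be the largest integer with $2^{-j-1}\ge\tau_l$. Then $j\sim(1/\beta-1)l$, and $w_{\tau_l}(x,\cdot)$ vanishes outside $B(x,s_j)$. By (15), the atoms in this ball have total mass at most $\sum_{i\ge j/2}\varphi_i$, which is doubly exponentially small in $l$. Consequently, if $0\le g\le b2^l$, then

$$A_{\tau_l}g(x)\le4\cdot2^j\int_{[x]_j}g\,d\pi+b\,\epsilon_l , \tag{21}$$

where the $\epsilon_l$ do not depend on $x$, $g$ or $b$, and $\sum\epsilon_l<\infty$.

Take $g=h_l$ in (21), integrate with respect to $\pi$, and use (10). This gives (i) for almost every $x\in\Gamma$. Then take $g=|m^{[\varepsilon2^l]}-m(x)|$. By (14) and martingale convergence on $(\Gamma,\pi)$, we obtain (11) for almost every $x\in\Gamma$. Lemma 3 yields (1). □

## References

[1] P. Assouad, T. Quentin de Gromard, Recouvrements, dérivation des mesures et dimensions, Rev. Mat. Iberoam. 22 (2006), 893–953.

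[2] G. Bennett, Probability inequalities for the sum of independent random variables, J. Amer. Statist. Assoc. 57 (1962), 33–45.

[3] W. Brannath, W. Schachermayer, A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709 (1999), 349–354.

[4] F. Cérou, A. Guyader, Nearest neighbor classification in infinite dimension, ESAIM Probab. Stat. 10 (2006), 340–355.

[5] T. Cesari, R. Colomboni, A nearest neighbor characterization of Lebesgue points in metric measure spaces, arXiv:2007.03937.

[6] B. Collins, S. Kumari, V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension, ESAIM Probab. Stat. 24 (2020), 914–934.

[7] L. Devroye, Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates, Z. Wahrscheinlichkeitstheorie verw. Gebiete 61 (1982), 467–481.

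[8] N. Etemadi, An elementary proof of the strong law of large numbers, Z. Wahrscheinlichkeitstheorie verw. Gebiete 55 (1981), 119–122.

[9] L. Forzani, R. Fraiman, P. Llop, Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions, IEEE Trans. Information Theory 58 (2012), 6697–6708.

[10] M. de Guzmán, Real Variable Methods in Fourier Analysis, Amsterdam: North-Holland (1981).

[11] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, New York: Springer-Verlag (2002).

[12] L. Györfi, V. G. Pestov, H. Walk, R. Weiss, On $k$-nearest-neighbor regression in metric spaces, arXiv:2610.41896 (2026).

[13] J. Heinonen, Lectures on Analysis on Metric Spaces, New York: Springer-Verlag (2001).

[14] M. Hochman, A ratio ergodic theorem for multiparameter non-singular actions, J. Eur. Math. Soc. 12 (2010), 365–383; theorem numbering as in arXiv:0901.3605.

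[15] A. S. Kozek, J. R. Leslie, E. F. Schuster, On a universal strong law of large numbers for conditional expectations, Bernoulli 4 (1998), 143–165.

[16] S. Kumari, V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II, arXiv:2305.17282.

[17] E. M. Nikishin, Resonance theorems and superlinear operators, Russian Math. Surveys 25 (1970), no. 6, 125–187.

[18] V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III, preprint.

[19] D. Preiss, Dimension of metrics and differentiation of measures, in: General Topology and its Relations to Modern Analysis and Algebra V, Berlin: Heldermann (1983), 565–568.

[20] E. M. Stein, N. J. Weiss, On the convergence of Poisson integrals, Trans. Amer. Math. Soc. 140 (1969), 35–54.

[21] C. J. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977), 595–645.

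[22] J. Tišer, Differentiation theorem for Gaussian measures on Hilbert space, Trans. Amer. Math. Soc. 308 (1988), 655–666.

[23] H. Walk, A universal strong law of large numbers for conditional expectations via nearest neighbors, Preprint 2006/005, Universität Stuttgart; published in J. Multivariate Anal. 99 (2008), 1035–1050.
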